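# Symmetric Gaussian Interference Channel with Full Transmitter Cooperation and Unknown Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng and Liu showed that a common message does not raise the sum capacity of the symmetric two-user Gaussian interference channel when interference is low. We ask how much more cooperation this conclusion can survive. If the transmitters know the sign of the cross gain, sharing all messages always beats treating interference as noise. We prove that if the signs are unknown, even sharing all messages is useless in an explicit regime. In a symmetric network with cross gain $c$, power $P$ and $d$ interferers per receiver, treating interference as noise achieves the fully cooperative sum capacity whenever $c^2P+2\sqrt{d+1}\,c(1+dc^2P)\le 1$.

For fully connected networks of fixed size, lower bounds show that this regime is asymptotically exact as $c\to0$. In these networks with $c^2P\ge1$, one common message achieves the fully cooperative sum capacity within a gap that vanishes as $c^4P\to0$. For two users and $c\le1/2$, we determine this gap up to a constant, and it is unbounded as $c^4P\to\infty$.

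## I. Introduction

Treating interference as noise (TIN) achieves the sum capacity of the two-user Gaussian interference channel when interference is weak enough [1]–[3], and the known range of optimality was recently enlarged in [4]. TIN remains optimal in the regime of [1]–[3] if each transmitter also has a message for the other receiver [5]. In all these results the inputs are independent. Geng and Liu [6] allowed dependent inputs through a common message, which both transmitters know and both receivers decode. They proved that TIN is still optimal in a low interference regime. The capacity region with a common message is known within one bit [7].

In this paper, we study whether the conclusion of [6] extends to full cooperation, where every transmitter knows every message. If the transmitters know the channel, it does not. Dirty paper coding [8] removes the interference at one receiver without harming the other, however small the cross gain is. That scheme needs the sign of the cross gain, which [6] normalizes to be positive. We show that withholding this one bit restores the conclusion. In an explicit regime, any code that beats TIN on the channel of [6] must fail when $c$ is replaced by $-c$.

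With full cooperation and unknown signs, the network is a compound multiple-antenna broadcast channel. Earlier work on such channels gives degrees of freedom [9]–[11] and inner and outer bounds [12]. The closest results assume that the unknown gains have bounded densities. They find the value of cooperation up to $o(\log P)$, and show that a common message with private messages is optimal to that accuracy in symmetric networks [13], [14]. That accuracy cannot decide whether cooperation helps at a given power. We know of no earlier exact sum capacity for the cooperative channel considered here.

Our results, all for unknown signs, are as follows.

1. TIN achieves the fully cooperative sum capacity in an explicit low interference regime. This holds for any regular symmetric network, and the regime depends on the degree but not on the number of users (Theorem 4).
2. In a fully connected network, TIN is strictly suboptimal once $c^2P\ge1$. For a fixed number of users, the boundary of our regime tends to this value as $c\to0$. For two users, its distance from $1$ also has the correct order, namely $c$ (Theorem 5).
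3. In a fully connected network of fixed size with $c^2P\ge1$, one common message is asymptotically as good as full cooperation when $c^4P\to0$ (Theorem 7). For two users and $c\le1/2$, its loss is bounded if and only if $c^4P$ is bounded (Theorem 9).

The converse uses the correlated-noise genie of [1]–[3], as does [6]. The entropy power inequality used in [6] relies on the inputs being conditionally independent, which they no longer are. We instead average over the signs with an entropic Brascamp–Lieb inequality [15], [16]. The resulting terms cancel across users because the messages are independent.

### A. Organization

Section II defines the model, and Section III proves the upper bound. Section IV shows that the bound is tight under low interference and gives schemes that limit this regime. Section V compares a common message with full cooperation under stronger interference. Section VI concludes.

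## II. System Model

There are $K\ge2$ transmitter-receiver pairs. Receiver $k$ hears a set $\mathcal N_k$ of $d\ge1$ other transmitters, and each transmitter belongs to exactly $d$ of these sets. The network is *fully connected* if $d=K-1$. The outputs are

$$Y_k=X_k+c\sum_{j\in\mathcal N_k}s_ks_jX_j+Z_k,\qquad k=1,\dots,K,\tag{1}$$

where $c>0$ and the noises are independent $\mathcal N(0,1)$. Each input has average power at most $P>0$.

The state $s\in\{\pm1\}^K$ is fixed throughout the transmission. The receivers know it and the transmitters do not, so a code must have vanishing average error probability for every $s$. One can think of $s_j$ as the polarity of transmitter $j$ in a network with positive gains, where receiver $k$ corrects for $s_k$. For $K=2$, this is the channel of [6] with cross gain $c$ or $-c$.

The messages $W_0,W_1,\dots,W_K$ are independent and uniform, with rates $R_0,\dots,R_K$. Receiver $k$ decodes $(W_0,W_k)$. We consider the supremum of $R_0+\dots+R_K$ in three settings:

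- $C_{\rm no}$, where $R_0=0$ and $X_k$ is a function of $W_k$;
- $C_{\rm com}$, where $X_k$ is a function of $(W_0,W_k)$, as in [6];
- $C_{\rm full}$, where each $X_k$ is a function of all the messages.

In the last setting we may merge $W_0$ into $W_1$, so we take $R_0=0$ there.

Logarithms are natural. Define

$$B:=1+dc^2P,\qquad L:=d+1,\qquad R_{\rm TIN}:=\frac K2\log\left(1+\frac PB\right).$$

Since there are finitely many states, a random code ensemble that works for each state contains a code that works for all of them. We use this in every achievability argument. In particular,

$$R_{\rm TIN}\le C_{\rm no}\le C_{\rm com}\le C_{\rm full}.$$

In converse proofs, all signals are vectors of length $n$, variances are per coordinate, and $\epsilon_n\to0$. We write $X=(X_1,\dots,X_K)$ and $\eta(v):=\frac n2\log(2\pi ev)$.

## III. Upper Bound for the Fully Cooperative Sum Capacity

The following bound places no restriction on the dependence among the inputs.

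**Theorem 1.** *Let $\beta\in\mathbb R$ and $0<\mu\le\nu$ satisfy $\tau:=1-\beta^2\nu-dc^2\mu>0$. Then*

$$C_{\rm full}\le\frac K2\log\frac{m}{Lc^2\mu}+\frac K{2L}\log\frac{c^2\mu(P+\nu)}{\tau\nu},\tag{2}$$

*where*

$$m:=P+B-\frac{(P+\beta\nu)^2}{P+\nu}.\tag{3}$$

We need the following case of the geometric Brascamp–Lieb inequality in entropy form [15], [16]. We include its standard proof.

**Lemma 2.** *Let $V=(V_1,\dots,V_\ell)$, with $V_i\in\mathbb R^n$, be the sum of a square-integrable vector and an independent nondegenerate Gaussian vector. Let $O=(O_1,\dots,O_\ell)$ be random orthogonal matrices, independent of $V$, with $\mathbb E[O_i^{\mathsf T}O_j]=0$ for $i\ne j$. Then*

$$h\Big(\sum_iO_iV_i\,\Big|\,O\Big)\ge\frac n2\log\ell+\frac1\ell h(V).$$

*Proof.* Let $\Pi=\ell^{-1/2}[O_1\ \cdots\ O_\ell]$. Then $\Pi\Pi^{\mathsf T}=I_n$ and $\mathbb E[\Pi^{\mathsf T}\Pi]=I_{\ell n}/\ell$.

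Let $V^{(t)}=V+\sqrt t\,G$ with $G$ an independent standard Gaussian vector, and let $\rho_t$ be the score of $V^{(t)}$. For fixed $O$, the score of $\Pi V^{(t)}$ is $\mathbb E[\Pi\rho_t\mid\Pi V^{(t)}]$. Hence the Fisher informations satisfy

$$\mathbb E_O\,J(\Pi V^{(t)})\le\mathbb E\|\Pi\rho_t\|^2=\frac1\ell J(V^{(t)}).$$

By de Bruijn's identity, $f(t):=h(\Pi V^{(t)}|O)-h(V^{(t)})/\ell$ is nonincreasing. Both terms of $f(t)$ lie between $\eta(t)$ and $\eta(t+\mathbb E\|V\|^2/n)$, so $f(t)\to0$ as $t\to\infty$. Thus $f(0)\ge0$, which is the claim. ∎

*Proof of Theorem 1.* Let $S$ be uniform on $\{\pm1\}^K$ and independent of the messages and noises. Write

$$Z_k=\beta\tilde Z_k+N_k,$$

where all $\tilde Z_k$ and $N_k$ are independent white Gaussian vectors with variances $\nu$ and $1-\beta^2\nu$. Give receiver $k$ the genie signal

$$U_k=X_k+\tilde Z_k,$$

and put $I_k:=I(W_k;U_k)$. Fano's inequality, averaged over the state, gives

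$$\begin{aligned}n(R_k-\epsilon_n)&\le I(W_k;Y_k,U_k|S)\\&=I_k+h(Y_k|U_k,S)-h(Y_k|W_k,U_k,S).\end{aligned}\tag{4}$$

First, we bound $h(Y_k|U_k,S)$. Let $\lambda=(P+\beta\nu)/(P+\nu)$. Then

$$Y_k-\lambda U_k=(1-\lambda)X_k+c\sum_{j\in\mathcal N_k}S_kS_jX_j+(\beta-\lambda)\tilde Z_k+N_k.$$

Because $S$ is independent of $X$ and $\mathbb E[S_iS_j]=0$ for $i\ne j$, all cross terms vanish in the mean square. Therefore

$$\frac1n\mathbb E\|Y_k-\lambda U_k\|^2\le(1-\lambda)^2P+dc^2P+(\beta-\lambda)^2\nu+1-\beta^2\nu=m,$$

and

$$h(Y_k|U_k,S)\le\eta(m).\tag{5}$$

Next, we bound the last entropy in (4) from below. Fix $k$ and write $A=(W_k,U_k)$. With new independent standard Gaussian vectors $G_0$ and $G_j$, define

$$T_0=(1-\beta)X_k+\sqrt\tau\,G_0,\qquad T_j=X_j+\sqrt\mu\,G_j\quad(j\in\mathcal N_k).$$

Given $(X,A,S)$, the two vectors

$$Y_k-\beta U_k\qquad\text{and}\qquad T_0+c\sum_{j\in\mathcal N_k}S_kS_jT_j$$

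are white Gaussian with the same mean and the same variance $1-\beta^2\nu=\tau+dc^2\mu$. They therefore have the same law given $(A,S)$.

Apply Lemma 2, conditionally on $A$, to the $L$ vectors $T_0$ and $cT_j$, with the matrices $I_n$ and $S_kS_jI_n$. This gives

$$h(Y_k|A,S)\ge\frac n2\log L+\frac1L\Big[dn\log c+h(T_{\mathcal N_k}|A)+h(T_0|T_{\mathcal N_k},A)\Big].\tag{6}$$

Further conditioning on $X$ shows that $h(T_0|T_{\mathcal N_k},A)\ge\eta(\tau)$. Since $\mu\le\nu$, adding independent noise to $T_{\mathcal N_k}$ produces a vector with the same joint law with $(X,A)$ as $U_{\mathcal N_k}$. Hence

$$h(T_{\mathcal N_k}|A)=d\,\eta(\mu)+I(X;T_{\mathcal N_k}|A)\ge d\,\eta(\mu)+I(X;U_{\mathcal N_k}|A).\tag{7}$$

Finally, we bound the mutual information in (7). By the chain rule,

$$I(X;U_{\mathcal N_k}|A)=I(X;U_k,U_{\mathcal N_k}|W_k)-I(X;U_k|W_k).\tag{8}$$

The messages are independent, and they affect the genie signals only through $X$. Therefore

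$$I(X;U_k,U_{\mathcal N_k}|W_k)\ge I(W_{\mathcal N_k};U_{\mathcal N_k}|W_k)\ge\sum_{j\in\mathcal N_k}I_j,\tag{9}$$

and

$$I(X;U_k|W_k)=I(X;U_k)-I_k\le\frac n2\log\frac{P+\nu}\nu-I_k.\tag{10}$$

Substituting (5)–(10) into (4), we obtain

$$\begin{aligned}n(R_k-\epsilon_n)\le{}&I_k-\frac1L\Big(I_k+\sum_{j\in\mathcal N_k}I_j\Big)\\&+\frac n2\log\frac m{Lc^2\mu}+\frac n{2L}\log\frac{c^2\mu(P+\nu)}{\tau\nu}.\end{aligned}$$

Sum over $k$. Each $I_j$ appears inside the parentheses exactly $d+1=L$ times, so these terms cancel. Dividing by $n$ and letting $n\to\infty$ proves (2). ∎

The proof also works if each $s_ks_j$ is replaced by a random orthogonal matrix $O_{kj}$ acting on the block. The matrices must be independent of the messages and noises, unknown to the transmitters, and satisfy $\mathbb E O_{kj}=0$ and $\mathbb E[O_{ki}^{\mathsf T}O_{kj}]=0$ for $i\ne j$. Thus, with the error probability averaged over the state, Theorem 1 and Theorem 4 below also cover uniform signs redrawn at every channel use. With rates doubled, they cover complex channels with independent uniform phases.

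## IV. Tightness and Limits of the Low Interference Regime

We begin with a lower bound. It is the superposition scheme of [6], except that the transmitters use independent codebooks for the common message so that the signs do not matter.

**Lemma 3.** *In a fully connected network, let $\gamma=dc^2$. For $0\le p\le P$,*

$$C_{\rm com}\ge R(p):=\frac12\log\frac{1+(1+\gamma)P}{1+(1+\gamma)p}+\frac K2\log\frac{1+(1+\gamma)p}{1+\gamma p}.\tag{11}$$

*Proof.* Transmitter $k$ adds a Gaussian codeword of power $P-p$ for $W_0$ to one of power $p$ for $W_k$. All $2K$ codebooks are drawn independently. In every state, each receiver sees the common message with power $(1+\gamma)(P-p)$, against noise and private signals of total power $1+(1+\gamma)p$. It decodes and subtracts the common signals, then decodes $W_k$ while treating the rest as noise. ∎

Our main result is the following.

**Theorem 4.** *For every network of the form (1), if*

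$$c^2P+2\sqrt{d+1}\;cB\le1,\tag{12}$$

*then $C_{\rm no}=C_{\rm com}=C_{\rm full}=R_{\rm TIN}$.*

For two users, (12) reads $(1+2\sqrt2\,c)(1+c^2P)\le2$. This result allows more cooperation than [6], while [6] allows knowledge of the sign, so neither implies the other.

The next theorem limits how far (12) can be relaxed.

**Theorem 5.** *Let the network be fully connected.*

*(a) If $c^2P+c^2B>1$, then $C_{\rm com}>R_{\rm TIN}$.*

*(b) If $K=2$ and $c^2P+\left(c-\frac72c^2\right)B\ge1$, then $C_{\rm full}>R_{\rm TIN}$.*

By Theorems 4 and 5(a), TIN is optimal under full cooperation when

$$c^2P\le\frac{1-2\sqrt K\,c}{1+2(K-1)\sqrt K\,c},$$

and is suboptimal when

$$c^2P>\frac{1-c^2}{1+(K-1)c^2}.$$

For fixed $K$, both thresholds tend to $1$ as $c\to0$. For $K=2$, the first is $1-4\sqrt2\,c+O(c^2)$, and part (b) lowers the second to $1-2c+O(c^2)$. In particular, the two-user factor $2\sqrt2$ in (12) cannot be replaced by any constant below $1$.

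### A. Proof of Theorem 4

The minimum of $Lc^2\nu+B^2/\nu$ over $\nu>0$ is $2\sqrt L\,cB$. By (12), there is therefore a $\nu>0$ with

$$Lc^2\nu+\frac{B^2}\nu=1-c^2P.\tag{13}$$

In Theorem 1, take $\mu=\nu$ and $\beta=B/\nu$. The latter is the smart genie condition of [2]. By (13),

$$\tau=1-\frac{B^2}\nu-dc^2\nu=c^2(P+\nu)>0,$$

so the second term of (2) is zero. Equation (13) also gives $B-B^2/\nu=Lc^2(P+\nu)$. Hence

$$m=\frac{(P+B)(\nu-B)}{P+\nu}=Lc^2\nu\,\frac{P+B}B,$$

and the first term of (2) equals $R_{\rm TIN}$. ∎

### B. Proof of Theorem 5

For (a), note that $R(P)=R_{\rm TIN}$. Differentiating (11) gives

$$R'(P)=\frac{d\,(1-c^2P-c^2B)}{2B(P+B)}<0.$$

Thus $R(p)>R_{\rm TIN}$ for $p$ slightly below $P$.

For (b), put $\theta=(1-c^2P)/B$. The hypothesis is $\theta\le c-\frac72c^2$. If $\theta<0$, part (a) applies. We therefore assume $\theta\ge0$, which forces $c\le2/7$.

We use Marton's coding theorem [17], [18]. For jointly Gaussian $(V_1,V_2,X)$, with $X$ a function of $(V_1,V_2)$ that meets the power constraints, it achieves all nonnegative rates satisfying

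$$R_k<I(V_k;Y_k),\qquad R_1+R_2<I(V_1;Y_1)+I(V_2;Y_2)-I(V_1;V_2).$$

Once this joint law is fixed, the encoder does not depend on the channel.

Let $X_1,X_2$ be jointly Gaussian with mean zero, variance $P$ and a small correlation coefficient $t$. Set

$$V_1=X_1-ctX_2,\qquad V_2=X_2-ctX_1.$$

Write $\sigma=s_1s_2$. Then $Y_1=V_1+c(t+\sigma)X_2+Z_1$, and direct calculation gives

$$\begin{aligned}\mathrm{Var}(Y_1)&=P+B+2cP\sigma t,\\\mathrm{Var}(X_2|V_1)&=P\big(1-(1-c)^2t^2\big)+O(t^4),\\\mathrm{Var}(Y_1|V_1)&=1+c^2(1+\sigma t)^2\,\mathrm{Var}(X_2|V_1)\\&=B+2c^2P\sigma t+c^2P(2c-c^2)t^2+O(t^3),\\I(V_1;V_2)&=\tfrac12(1-2c)^2t^2+O(t^4).\end{aligned}$$

The same formulas hold for user 2. Each of these quantities depends on $(\sigma,t)$ only through $\sigma t$.

Now code over pairs of channel uses, with independent components having parameters $t$ and $-t$. The mutual informations per pair are the same in both states, so one code serves both. With $r=c^2P/B=(1-\theta)/2$, the resulting sum rate per channel use is

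$$R_{\rm TIN}+\tfrac12Dt^2+O(t^3),$$

where

$$D=4r^2-2r(2c-c^2)-\frac{4c^2P^2}{(P+B)^2}-(1-2c)^2.$$

Since $P<P+B$,

$$D>2\left(c-\tfrac72c^2-\theta\right)+\theta^2+\theta(2c-c^2)\ge0.$$

Any sufficiently small $t\ne0$ therefore beats TIN. ∎

## V. Value of a Common Message Beyond the Low Interference Regime

To measure the gain from cooperation, we first need $C_{\rm no}$. The next lemma is the usual noisy interference result [1]–[3], stated for our networks.

**Lemma 6.** *If $2\sqrt d\,cB\le1$, then $C_{\rm no}=R_{\rm TIN}$.*

*Proof.* Choose $\nu>0$ with $dc^2\nu+B^2/\nu=1$, and let $\beta=B/\nu$. Use the genie of Theorem 1, so that (4) and (5) hold.

Without cooperation, the $U_j$ are independent and $h(U_j)=I_j+\eta(\nu)$. Given $(W_k,U_k,S)$, the vector $Y_k-\beta U_k-(1-\beta)X_k$ has the law of $c\sum_{j\in\mathcal N_k}S_kS_jU_j$. Lemma 2 with $\ell=d$ gives

$$h(Y_k|W_k,U_k,S)\ge\eta(dc^2\nu)+\frac1d\sum_{j\in\mathcal N_k}I_j.$$

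Summing (4) over $k$ yields $C_{\rm no}\le\frac K2\log\frac m{dc^2\nu}$. Here $B-B^2/\nu=dc^2(P+\nu)$, so $m=dc^2\nu(P+B)/B$ and the bound equals $R_{\rm TIN}$. ∎

Over a wide range above the threshold, a common message captures almost all of the gain.

**Theorem 7.** *Let the network be fully connected with $c^2P\ge1$, and define*

$$C_0:=\frac12\log(c^2P)+\frac K2\log\frac1{Kc^2}.$$

*Then $C_{\rm com}\ge C_0$. If also $\delta:=c^2\sqrt P<1/(K-1)$, then*

$$C_{\rm full}\le C_0+\frac K2\log(1+K\delta)+\frac12\log\frac{1+\delta}{1-(K-1)\delta}.\tag{14}$$

*In particular, for fixed $K$ and $c^2P\ge1$, we have $C_{\rm full}-C_{\rm com}\to0$ as $c^4P\to0$.*

*Proof.* In Lemma 3, take $p=1/c^2$. This puts each private interferer at the noise level, as in [19]. We get

$$R(1/c^2)=\frac12\log(P+B)+\frac{K-1}2\log\left(K+\frac1{c^2}\right)-\frac K2\log K\ge C_0.$$

In Theorem 1, take $\beta=0$ and $\mu=\nu=\sqrt P$, so that $\tau=1-(K-1)\delta$. By (3), $m\le B+\nu$. Since $c^2P\ge1$, we have $B\le Kc^2P$ and $1/\sqrt P\le\delta$. Hence $m/\nu\le1+K\delta$ and $P+\nu\le P(1+\delta)$. Substituting into (2) proves (14). ∎

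This determines the value of cooperation at high signal-to-noise ratio, for every fixed interference-to-noise ratio.

**Corollary 8.** *In a fully connected network, fix $K$ and $q=c^2P$, and let $c\to0$. If $q<1$, then $C_{\rm full}=C_{\rm no}$ for all small $c$. If $q\ge1$, then both $C_{\rm full}-C_{\rm no}$ and $C_{\rm com}-C_{\rm no}$ converge to*

$$\frac12\log q+\frac K2\log\frac{1+(K-1)q}{Kq}.$$

*Proof.* If $q<1$, then (12) holds for small $c$. If $q\ge1$, then $\delta=c\sqrt q\to0$, so both cooperative capacities equal $C_0+o(1)$. Lemma 6 gives $C_{\rm no}=\frac K2\log\frac q{c^2B}+o(1)$, where $B=1+(K-1)q$. Subtracting proves the claim. ∎

Our last result shows that a restriction on $c^4P$ is necessary. Write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$.

**Theorem 9.** *Let $K=2$, $0<c\le1/2$ and $c^2P\ge1$. Define*

$$\Delta:=\min\left\{\frac12\log^+(c^4P),\ \frac16\log(c^2P)\right\}.$$

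*Then*

$$-\log2\le C_{\rm com}-\frac12\log\frac P{c^2}\le\frac12\log\frac52,\tag{15}$$

$$-6\log3\le C_{\rm full}-\frac12\log\frac P{c^2}-\Delta\le\frac12\log18.\tag{16}$$

*Consequently, $C_{\rm full}-C_{\rm com}$ is bounded on a family of such channels if and only if $c^4P$ is bounded on it.*

*Proof.* Put $a=\frac12\log P$ and $b=\frac12\log(c^2P)$. Then $0\le b\le a$ and $\frac12\log(P/c^2)=2a-b$. Define

$$F:=2a-b+\Delta=\min\left\{\max(2a-b,\ a+b),\ 2a-\tfrac23b\right\}.$$

Since $P\ge4$, every output has power at most $1+(1+c)^2P\le5P/2$.

First, we prove (15). The lower bound is $C_{\rm com}\ge C_0$. For the upper bound, fix the state $\sigma=s_1s_2=+1$. Fano's inequality gives

$$\begin{aligned}n(R_0+R_1-\epsilon_n)&\le I(W_0,W_1;Y_1)\le\eta(5P/2)-h(cX_2+Z_1|W_0),\\n(R_2-\epsilon_n)&\le I(W_2;Y_2|W_0,W_1)=h(X_2+Z_2|W_0)-\eta(1).\end{aligned}$$

Reducing the noise variance from $1$ to $c^2$ shows that

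$$h(cX_2+Z_1|W_0)\ge h(X_2+Z_2|W_0)+n\log c.\tag{17}$$

Adding the two rate bounds and using (17) proves (15).

Next, we prove the upper bound in (16). In Theorem 1, take

$$\beta=0,\qquad\mu=\frac1{2c^2},\qquad\nu=\max\{c^2P,\ c^{-2}\}.$$

Then $\tau=1/2$, $\nu\le P$ and $m\le B+\nu\le3\nu$. Thus

$$C_{\rm full}\le\log m+\frac12\log\left(1+\frac P\nu\right)\le\max(2a-b,\ a+b)+\frac12\log18.\tag{18}$$

For the other branch of $F$, we follow the two-state argument of [9]. Let $Y_k^\pm$ be the outputs in the two states, with independent noises. The combination

$$\frac{c^2+1}2Y_1^++\frac{c^2-1}2Y_1^-$$

equals $c(X_2+cX_1)$ plus Gaussian noise of variance $(1+c^4)/2\le1$. The outputs $Y_1^\pm$ are independent given $X$. Using this, data processing, and the scaling argument in (17), we obtain

$$\begin{aligned}\sum_\pm I(X;Y_1^\pm|W_1)&\ge I(X;Y_1^+,Y_1^-|W_1)\\&\ge I(X;Y_2^+|W_1)+n\log c\\&\ge n(R_2-\epsilon_n)+n\log c.\end{aligned}$$

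In each state we also have

$$n(R_1-\epsilon_n)\le\frac n2\log\frac{5P}2-I(X;Y_1^\pm|W_1).$$

Hence $2R_1+R_2\le3a-b+\log\frac52$. Adding the same bound with the users exchanged gives

$$C_{\rm full}\le2a-\frac23b+\frac23\log\frac52.$$

Together with (18), this proves the upper bound in (16).

Finally, we prove the lower bound in (16). If $b\le a/2$, then $\Delta=0$ and (15) suffices. Assume $b>a/2$. We combine the rate splitting of [19] with one zero-forcing beam per state, an idea used in [10], [11].

Split $W_k$ into three parts. Encode them with independent Gaussian codewords $Q_k$, $V_k^+$, $V_k^-$ of powers $1/(4c^2)$, $P/4$, $P/4$. Transmit

$$\begin{aligned}X_1&=Q_1+V_1^++V_1^--c(V_2^+-V_2^-),\\X_2&=Q_2+V_2^++V_2^--c(V_1^+-V_1^-).\end{aligned}$$

Each input has power at most $7P/8$. In state $\sigma$,

$$Y_1=Q_1+(1-\sigma c^2)V_1^++(1+\sigma c^2)V_1^-+2\sigma c\,V_2^{-\sigma}+(\sigma cQ_2+Z_1).$$

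Receiver 1 treats the last term, of variance $5/4$, as noise and jointly decodes the other four. Their signal-to-noise ratios are, in order, at least

$$\frac19e^{2(a-b)},\qquad\frac19e^{2a},\qquad\frac19e^{2a},\qquad\frac19e^{2b}.$$

Receiver 2 is symmetric.

Suppose that $x,y\ge0$ satisfy

$$x\le a-b,\qquad x+y\le b,\qquad x+3y\le a.\tag{19}$$

Give each $Q_k$ the rate $(x-\log3)^+$ and each $V_k^\pm$ the rate $(y-\log3)^+$. By (19), the total rate of any nonempty subset of the four decoded codewords is at most the single-user capacity of its strongest member. All the multiple access constraints therefore hold, and the sum rate is at least $2(x+2y)-6\log3$.

If $b\le3a/5$, take $x=(3b-a)/2$ and $y=(a-b)/2$. If $b>3a/5$, take $x=a-b$ and $y=b/3$. In both cases (19) holds and $2(x+2y)=F$. This proves (16).

The last assertion follows from (15), (16) and $\frac16\log^+(c^4P)\le\Delta\le\frac12\log^+(c^4P)$. ∎

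## VI. Conclusion

When the signs are unknown, the conclusion of Geng and Liu extends from one common message to full message sharing, under condition (12). In fully connected networks of fixed size and small cross gain, this extension ends where each interferer reaches the noise level. Past that point, one common message captures the gain from cooperation up to a gap that vanishes with $c^4P$. For two users and $c\le1/2$, full cooperation gains an unbounded amount over a common message as $c^4P$ grows.

We have not determined the exact threshold at a fixed $c$. For two users, the best leading coefficient of $cB$ in (12) lies between $1$ and $2\sqrt2$.
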